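# The instrument range needed for quantile regression with mismeasured covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much an instrument must vary in Schennach's (2008) quantile regression model with a mismeasured covariate, in which the first-stage error is independent of the instrument and has an unknown law. The predicted covariate ranges over an interval of length $D$, and the conditional law of the outcome satisfies a local completeness condition. We give a formula for a threshold $\omega$ that depends only on the law of the first-stage error. If $D>\omega$, that law is identified. If $D<\omega$ and the outcome has a regular positive density, the identified set for each conditional quantile is the whole real line. The threshold is zero for normal errors and infinite for logistic and Student errors. For bounded errors whose characteristic function has only simple complex zeros, it equals the range of the error, and above it all quantiles are identified on the entire support of the covariate. In this last case, a uniformly consistent estimator is obtained under known range and Lipschitz bounds.

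## 1 Introduction

Schennach (2008) showed that an instrument $w$ identifies the quantiles $Q_\tau(x^*)$ of an outcome $y$ given a covariate $x^*$ that is observed only with error. Her model has the form

$$P[y\le Q_\tau(x^*)\mid x^*]=\tau,\qquad x=x^*+\Delta x,\qquad x^*=z+u, \tag{1}$$

where $z=E[x|w]$, and the first-stage error $u$ is independent of $w$ and has an unknown law. She works with Fourier transforms of $P[y\le q|z]$ and $E[(x-z)1(y\le q)|z]$, and so requires the support of $z$ to be the whole line. She also requires the characteristic function of $u$ to have no real zeros, which rules out uniform and triangular errors.

The uniform case is in fact unusually favorable. Let $u$ be uniform on $[-r,r]$, and call the two conditional expectations above $A(z)$ and $B(z)$. Differentiating them gives

$$P[y\le q\mid x^*=z\pm r]=A(z)+B'(z)\pm rA'(z). \tag{2}$$

If $r$ is known, this formula covers the support of $x^*$ as soon as $z$ ranges over an interval of length $2r$. This raises the question studied here: when nothing is known about the law $\mu$ of $u$, how wide must the range of $z$ be?

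The answer is a number $\omega(\mu)$, the infimum of the lengths of intervals on which $\mu$ has an identity of Stein's type. Under a local completeness condition on $y$ given $x^*$, a wider range identifies $\mu$. If $y$ also has a regular density, a narrower range leaves every conditional quantile entirely unrestricted (Theorem 1). Theorem 2 computes $\omega(\mu)$ for every law. For bounded errors, under the same conditions, Theorem 3 shows that the quantiles are identified either everywhere or nowhere, and says which.

To our knowledge, no such threshold has been derived before. The convolution equations of this model have been solved in great generality (Schennach (2007), Zinde-Walsh (2010)), but with data on the whole line. Other treatments are parametric in the regression function (Hausman, Newey, Ichimura, and Powell (1991), Newey (2001)), or allow discrete instruments at the price of a small-error approximation (Evdokimov and Zeleneev (2024)). Meister (2010) handles a bounded design by analytic continuation when the error is known to be normal. Operator methods (Hu and Schennach (2008), Schennach (2013)) need a conditionally independent measurement, together with injectivity of the operator linking the instrument and the covariate. We assume neither. Indeed, when $z$ and $u$ are bounded and $u$ is nondegenerate, $h\mapsto E[h(x^*)|w]$ is never injective: it annihilates $e^{\mathbf i\lambda x^*}$ for each complex zero $\lambda$ of the characteristic function of $u$.

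Several ideas are borrowed. The differential equation for that characteristic function is Schennach's. The identity used for bounded errors is the cross-relation of blind channel identification (Xu, Liu, Tong, and Kailath (1995)). Lemma 4 is a one-dimensional form of the local two-radii theorem (Berenstein and Gay (1986), Volchkov (1995)).

## 2 Identification

A "measure" is a finite signed Borel measure on $\mathbb R$. We write $\hat\nu(\zeta)=\int e^{\mathbf i\zeta s}\nu(ds)$ and $\phi=\hat\mu$, and let $u\mu$ denote the measure $u\,\mu(du)$. Let $K(\cdot|s)$ be the law of $y$ given $x^*=s$, with distribution function $F(q|s)$, and put $K\nu=\int K(\cdot|s)\,\nu(ds)$. The pair $(\mu,K)$ is called a *structure*.

**Assumption 1** *The variables $x$ and $x^*$ are integrable, and (i) $y$ is independent of $w$ given $x^*$, (ii) $u=x^*-z$ is independent of $w$, (iii) $E[\Delta x|y,w]=0$, and (iv) $K(\cdot|s)$ is weakly continuous in $s\in\mathbb R$.*

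Parts (i)–(iii) are Schennach's restrictions. They imply that $\mu$ has mean zero.

**Assumption 2** *The support of $z$ is an interval $\mathcal Z=[z_0,z_1]$ of length $D\in(0,\infty)$.*

The support of $x^*$ is then $\mathcal X=\mathcal Z+\operatorname{supp}\mu$.

**Assumption 3** *$K$ is locally complete: if a measure $\nu$ satisfies $K(\delta_t*\nu)=0$ for all $t$ in some nonempty open interval, then $\nu=0$.*

Schennach's condition that the Fourier transform of $\partial F(q|s)/\partial s$ be almost everywhere nonzero yields this implication when $t$ ranges over $\mathbb R$. Assumption 3 is its local counterpart, and it uses all values of $q$ at once. Either of the following conditions is sufficient.

1. $K$ is *complete*, meaning that $K\nu=0$ implies $\nu=0$. An example is $y=g(x^*)+\varepsilon$, where $g$ is continuous and one-to-one, and $\varepsilon$ is independent of $x^*$ with a characteristic function that vanishes on no interval.
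2. For a single $q$, the function $F(q|\cdot)$ is bounded and analytic on a horizontal strip, and its derivative is integrable with an almost everywhere nonzero Fourier transform. The probit model is an example.

A *rival* is a structure $(\tilde\mu,\tilde K)$ that is compatible with the law of $(y,x,w)$ and with Assumptions 1–3. A feature of the structure is *identified* if all rivals share it. For features at a point $s_0$, we count only rivals whose covariate has $s_0$ in its support. We impose no tail conditions on $K$ and no restriction on the zeros of $\phi$, either for the true structure or for its rivals.

Our negative results concern outcomes of the following kind.

**Definition 1** *$K$ is regular if it has a positive density $k(y|s)$, jointly continuous on $\mathbb R^2$, such that $\eta(t)=\sup_{s}\sup_{|y-y'|\le t}|k(y|s)-k(y'|s)|\to0$ as $t\to0$.*

The threshold is defined as follows.

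**Definition 2** *For compactly supported measures $a$ and $b$, let*

$$V_\mu(a,b)=a*\mu+b*(u\mu).$$

*A pair $(a,b)\ne(0,0)$ with $V_\mu(a,b)=0$ is a Stein pair for $\mu$. The width $\omega(\mu)$ is the infimum of the lengths of intervals that carry both members of a Stein pair, with $\omega(\mu)=\infty$ if there is no such pair.*

For $\mu=N(0,\sigma^2)$, any smooth bump $b$ and $a=\sigma^2b'$ form a Stein pair. This is Stein's (1981) identity, and it gives $\omega=0$. If $\mu$ has compact support, $(u\mu,-\mu)$ is a Stein pair, so $\omega$ is at most the range of $u$.

**Definition 3** *A null function is a bounded continuous $h$ such that*

$$\int h(z+u)\,\mu(du)=\int u\,h(z+u)\,\mu(du)=0\quad\text{for all }z\in\mathcal Z. \tag{3}$$

**Theorem 1** *Let Assumptions 1–3 hold, and let $s_0\in\mathcal X$.*

*(i) If $D>\omega(\mu)$, then $\mu$ and the law of $x^*$ are identified. If, in addition, every null function vanishes at $s_0$, then $K(\cdot|s_0)$ is identified.*

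*(ii) If $D<\omega(\mu)$ and $K$ is regular, then for every $\tau\in(0,1)$ and $q_0\in\mathbb R$ there is a regular rival with $\tilde\mu\neq\mu$, with $s_0$ in the support of its covariate, and with $\tilde Q_\tau(s_0)=q_0$. If $\mu$ has a bounded density, or a $C^r$ density, so does $\tilde\mu$.*

*(iii) If $K$ is regular and some compactly supported null function is nonzero at $s_0$, then no $Q_\tau(s_0)$ with $\tau\in(0,1)$ is identified, even if $\mu$ is known.*

*If $K$ is complete, the rivals in (ii) and (iii) can be taken complete.*

The proof is in the Appendix, and its idea is as follows. The data reveal $KV_\mu(a,b)$ for all $a,b$ carried by $\mathcal Z$, and nothing else. A Stein pair that fits inside $\mathcal Z$ is therefore an exact linear relation among observables, which every rival must reproduce. Local completeness transfers the relation to $\tilde\mu$, where it becomes a differential equation that forces $\tilde\mu=\mu$.

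For (ii), we cut $\mu$ into short pieces and scatter copies of them by mean-zero displacements, so far apart that the new covariate reveals the old one. This preserves the observables but destroys completeness. The main step is to restore it, and the only obstruction turns out to be a short Stein pair. The scattering itself works for every $D$. Hence, if Assumption 3 were dropped, no regular structure would have an identified quantile.

To compute $\omega$, let $\mathcal N$ be the class of nonzero meromorphic functions on $\mathbb C$ that are quotients of bounded analytic functions in each of the upper and lower half-planes. Each $G\in\mathcal N$ has *mean types*

$$\kappa_\pm(G)=\lim_{r\to\infty}\frac{\log|G(re^{\pm\mathbf i\vartheta})|}{r\sin\vartheta},$$

where the limits exist and take the same value for almost all $\vartheta\in(0,\pi)$. For a discrete set $\Lambda\subset\mathbb C$ with multiplicities, let $\ell(\Lambda)$ be the infimum of the lengths of intervals that carry a nonzero complex measure whose Fourier transform vanishes on $\Lambda$. Beurling and Malliavin (1967) express $\ell(\Lambda)$ through a density of $\Lambda$. It is zero when $\Lambda$ is finite.

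**Theorem 2** *Let $\mu$ be nondegenerate with mean zero. If $\phi'/\phi$ agrees near the origin with some $\psi\in\mathcal N$ whose poles are $\Lambda$, then*

$$\omega(\mu)=\ell(\Lambda)+\max\{\kappa_+(\psi),0\}+\max\{\kappa_-(\psi),0\}.$$

*Otherwise $\omega(\mu)=\infty$. In particular, $\omega(\mu)=\infty$ unless $\mu$ has exponential tails.*

When $u$ is bounded, the null functions can be determined as well.

**Theorem 3** *Let Assumptions 1–3 hold, and let $\operatorname{supp}\mu$ have convex hull $[\alpha,\beta]$ of length $L\in(0,\infty)$.*

*(i) Suppose all complex zeros of $\phi$ are simple. Then $\omega(\mu)=L$. If $D>L$, then $\mu$ is identified and $K$ is identified on all of $\mathcal X$. If $D<L$ and $K$ is regular, no quantile is identified at any point of $\mathcal X$.*

*(ii) If $\phi$ has a multiple complex zero and $K$ is regular, no quantile is identified at any point of $\mathcal X$, whatever $D$ is.*

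*If $K$ and its rivals are required to be complete, the same statements hold with "$D>L$" replaced by "$D\ge L$".*

In (i), the researcher need not know that $u$ is bounded, since rivals may have unbounded errors. The result also identifies $K$ on a set longer than $\mathcal Z$ by $L$, although $\phi$ may have infinitely many real zeros.

Simple zeros are the typical case. Every beta law $\rho$ has this property (see the proof of Corollary 1). Take $\rho\ne\mu$ with mean zero and support $[\alpha,\beta]$. A multiple zero of $(1-t)\phi+t\hat\rho$ must be one of the countably many zeros of $\phi\hat\rho'-\phi'\hat\rho$, and each of these works for at most one $t$. So $(1-t)\mu+t\rho$ has only simple zeros for all but countably many $t\in(0,1)$.

The next result covers all the laws that Schennach mentions in discussing her condition on $\phi$.

**Corollary 1** *Let Assumptions 1–3 hold with $K$ regular. The table gives $\omega$ for several centered laws, and the set on which all quantiles are identified when $D>\omega$. No quantile is identified at the other points of $\mathcal X$, or at any point when $D<\omega$.*

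| Law of $u$ | $\omega$ | Identified on |
|---|---|---|
| Normal | $0$ | $\mathbb R$ |
| Double exponential | $0$ | $\mathcal Z$ |
| Gamma with integer shape (including even $\chi^2$) | $0$ | $\mathcal Z+\min\operatorname{supp}\mu$ |
| Gamma with other shapes (including odd $\chi^2$) | $0$ | $\emptyset$ |
| Uniform or beta, with range $L$ | $L$ | $\mathcal X$ |
| Symmetric triangular, with range $L$ | $L/2$ | $\emptyset$ |
| Logistic, or Student with finite mean | $\infty$ | not applicable |

## 3 Estimation

In the setting of Theorem 3(i), a consistent estimator needs no bandwidth and no trimming.

**Assumption 4** *The sample $(y_i,x_i,w_i)$, $i=1,\dots,n$, is iid, and first-stage fitted values $z_{in}$ satisfy $n^{-1}\sum_i|z_{in}-z_i|\xrightarrow{p}0$.*

**Assumption 5** *For known constants $\bar L$ and $C$: (i) $0<L\le\bar L<D$, and all complex zeros of $\phi$ are simple; (ii) $F(q|s)$ is $C$-Lipschitz on $\mathbb R^2$ and strictly increasing in $q$.*

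Let $\Theta$ consist of the pairs $\theta=(\tilde\mu,\tilde F)$ such that $\tilde\mu$ is a mean-zero law with range at most $\bar L$, and $\tilde F:\mathbb R^2\to[0,1]$ is $C$-Lipschitz and nondecreasing in $q$. Neither completeness nor simple zeros is imposed on $\Theta$. For $j=0,1$, define

$$M_j(\theta;z,q)=\int u^j\tilde F(q|z+u)\,\tilde\mu(du),$$

$$g_{jn}(\theta;\zeta,q)=\frac1n\sum_{i=1}^n e^{\mathbf i\zeta z_{in}}\left[(x_i-z_{in})^j1(y_i\le q)-M_j(\theta;z_{in},q)\right].$$

Let $(\mu_n,F_n)$ minimize over $\Theta$ the criterion

$$S_n(\theta)=\sum_{j=0}^1\int_{\mathbb R}\int_{-1}^1|g_{jn}(\theta;\zeta,q)|\,e^{-|q|}\,d\zeta\,dq,$$

and put $Q_{\tau,n}(s)=\inf\{q:F_n(q|s)\ge\tau\}$.

**Theorem 4** *Under Assumptions 1–5, $\mu_n\to\mu$ weakly in probability and, for every $\epsilon\in(0,1/2)$,*

$$\sup_{s\in\mathcal X}\ \sup_{\tau\in[\epsilon,1-\epsilon]}|Q_{\tau,n}(s)-Q_\tau(s)|\xrightarrow{p}0.$$

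## 4 Conclusion

Under local completeness, the range that an instrument needs is governed by the law of the first-stage error alone. For a bounded error with simple Fourier zeros, the rule is that the instrument must move the covariate by more than the error does.

The results have limits. We have not settled the case $D=\omega$ in general. For unbounded errors outside Corollary 1 with $D>\omega$, we reduce identification of the quantiles to the linear equations (3) without solving them. The rivals in Theorem 1(ii) have gaps in their support, and their measurement error satisfies only Assumption 1(iii). Shape restrictions on $\mu$, tail conditions on $K$, or stronger assumptions on $\Delta x$ might therefore lower the threshold. Finally, $\omega$ is not continuous in $\mu$, so the zero threshold of the normal law does not extend to laws that are only approximately normal.

## A Proofs

We use three classical facts.

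**(F1)** If a characteristic function is real-analytic near $0$, then it is analytic on a horizontal strip, its law has exponential tails, and no other characteristic function agrees with it near $0$ (Lukacs (1970), Chapter 7).

**(F2)** Mean types add under multiplication in $\mathcal N$. If the support of a complex measure $\nu\neq0$ has convex hull $[c,d]$, then $\hat\nu\in\mathcal N$, $\kappa_+(\hat\nu)=-c$ and $\kappa_-(\hat\nu)=d$. By Krein's theorem, an entire $G\in\mathcal N$ has exponential type $\max(\kappa_+,\kappa_-)$, and satisfies $\kappa_++\kappa_-\ge0$ and $\int\log^+|G(\zeta)|\,(1+\zeta^2)^{-1}d\zeta<\infty$ (Rosenblum and Rovnyak (1994), Chapter 6).

**(F3)** For such an entire $G$ and any $\epsilon>0$, there is a nonzero $\chi\in L^2[0,\epsilon]$ with $G\hat\chi\in L^2(\mathbb R)$ (Beurling and Malliavin (1962)).

### A.1 Identification

**Lemma 1** *Let $\tilde\mu$ be a mean-zero law and let $\tilde K$ be weakly continuous. Then $(\tilde\mu,\tilde K)$ is compatible with Assumption 1 and the law of $(y,x,w)$ if and only if*

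$$\tilde KV_{\tilde\mu}(a,b)=KV_\mu(a,b)\quad\text{for all }a,b\text{ carried by }\mathcal Z. \tag{4}$$

**Proof.** Put $A_z=K(\delta_z*\mu)$ and $B_z=K(\delta_z*u\mu)$. Condition (4) says that $(\tilde A_z,\tilde B_z)=(A_z,B_z)$ on $\mathcal Z$. By Assumption 1, for bounded continuous $g$,

$$E[g(y)|w]=\int g\,dA_z,\qquad E[(x-z)g(y)|w]=\int g\,dB_z.$$

The right-hand sides are continuous in $z$, so they are determined on $\mathcal Z$. This proves necessity.

Conversely, assume (4). Given $(y,x,w)$, draw $\tilde x^*$ from the conditional law of the covariate given $(y,z)$ implied by $(\tilde\mu,\tilde K)$. Since $\tilde A_z=A_z$, the triple $(y,\tilde x^*,w)$ has the law prescribed by that structure, which gives Assumption 1(i) and (ii). Moreover,

$$E[\tilde x^*-z|y,w]=\frac{d\tilde B_z}{d\tilde A_z}(y)=\frac{dB_z}{dA_z}(y)=E[x-z|y,w],$$

which gives (iii). ∎

**Lemma 2** *If $(a,b)$ is a Stein pair for $\mu$, then $b\ne0$, $\phi$ is analytic near $0$, and $(a,b)$ is a Stein pair for no other law.*

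**Proof.** The Fourier transform of $V_\mu(a,b)=0$ is

$$\hat a\phi=\mathbf i\hat b\phi'. \tag{5}$$

If $b=0$, the entire function $\hat a$ vanishes near $0$, so $a=0$, which is excluded. Thus $\phi'/\phi$ agrees near $0$ with the meromorphic function $\psi=-\mathbf i\hat a/\hat b$. Since $\phi'/\phi$ is bounded there, $\psi$ has no pole at $0$. Hence $\phi(\zeta)=\exp\int_0^\zeta\psi$ near $0$. This is analytic and depends only on $(a,b)$, so (F1) applies. ∎

**Lemma 3** *Let $K$ be regular, let $h_n$ be countably many continuous functions with compact support, and let $I_n$ be disjoint bounded open intervals with midpoints $y_n$. There is a regular $\tilde K$ such that:*

*(a) $\tilde K\nu=K\nu$ whenever $\int h_n\,d\nu=0$ for all $n$;*

*(b) $\tilde K\nu=0$ implies that $\int h_n\,d\nu=0$ for all $n$, and that $K\nu=0$;*

*(c) $\tilde F(q|s)=F(q|s)$ for $q\notin\bigcup I_n$, while $\tilde F(y_n|s)\ne F(y_n|s)$ whenever $h_n(s)\ne0$.*

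**Proof.** The modulus $\eta$ of Definition 1 is nondecreasing, subadditive, continuous, and positive for $t>0$. It also bounds the densities, since $k\le\eta(1)+1/2$. Define

$$\lambda_n(y_n+t)=c_n\operatorname{sgn}(t)\sqrt{\eta(|t|)}\,\chi_n(t),$$

where $\chi_n\ge0$ is continuous, even, equal to $1$ near $0$, and compactly supported in $I_n-y_n$. Choose $c_n>0$ so small that $|h_n(s)\lambda_n(y)|\le\min\{2^{-n},k(y|s)/2\}$ everywhere. The $\lambda_n$ have zero integrals and disjoint supports. Therefore

$$\tilde k(y|s)=k(y|s)+\sum_nh_n(s)\lambda_n(y)$$

is a regular density satisfying (a) and (c).

If $\tilde K\nu=0$, the continuous function $\int\tilde k(y|s)\nu(ds)$ vanishes for all $y$. Comparing its values at $y_n+t$ and $y_n$, for small $t>0$, gives

$$c_n\Big|\int h_n\,d\nu\Big|\sqrt{\eta(t)}\le\|\nu\|\,\eta(t).$$

Letting $t\to0$ shows that $\int h_nd\nu=0$, and (a) then gives $K\nu=0$. ∎

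**Proof of Theorem 1(i) and (iii).** For (i), take a Stein pair $(a,b)$ carried by an interval shorter than $\mathcal Z$. Its translates by $t$ are carried by $\mathcal Z$ for all $t$ in an open interval. For any rival, (4) gives $\tilde K(\delta_t*V_{\tilde\mu}(a,b))=0$ for these $t$. Assumption 3 gives $V_{\tilde\mu}(a,b)=0$, and Lemma 2 gives $\tilde\mu=\mu$. By (4), for each bounded continuous $g$, the function $h(s)=\int g\,dK(\cdot|s)-\int g\,d\tilde K(\cdot|s)$ is then null. This proves the last claim of (i).

For (iii), apply Lemma 3 to the single null function, with $y_1=Q_\tau(s_0)$. By (a), the structure $(\mu,\tilde K)$ satisfies (4). By (b), it inherits local completeness, or completeness, from $K$. By (c), $\tilde Q_\tau(s_0)\neq Q_\tau(s_0)$. ∎

**Proof of Theorem 1(ii).**

*Step 1: scattering $\mu$.* Write $s_0=z+c$ with $z\in\mathcal Z$ and $c\in\operatorname{supp}\mu$. Choose $\epsilon>0$ with $D+4\epsilon<\omega(\mu)$. Take a smooth partition of unity $\chi_j$, $j\in\mathbb Z$, with $\chi_j$ supported in $J_j=c+\epsilon j+[-\epsilon,\epsilon]$, and put $\mu_j=\chi_j\mu$. Since $\chi_0(c)=1$, we have $c\in\operatorname{supp}\mu_0$.

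Let $R=D+2\epsilon+1$, and let $p\in(0,1)$ be fixed in Step 2. For $m\in\mathbb Z$, define

$$j(m)=(-1)^m\lfloor|m|/2\rfloor,\qquad t_m=Rm-\epsilon j(m),$$

$$p_0=p,\qquad p_{\pm1}=\frac{1-p}{2},\qquad p_m=\frac12+\frac{\epsilon j(m)}{2Rm}\quad(|m|\ge2).$$

The value $j=0$ is taken at $m=0,\pm1$. Every other integer is taken at exactly one pair $\pm m$. The weights are positive and, for every $j$,

$$\sum_{m:\,j(m)=j}p_m=1,\qquad\sum_{m:\,j(m)=j}p_mt_m=0. \tag{6}$$

Set

$$\tilde\mu=\sum_mp_m\,\delta_{t_m}*\mu_{j(m)}.$$

The $m$th term is carried by $Rm+J_0$. Because $|m|\le2|j(m)|+1$, the law $\tilde\mu$ has a finite first moment, and by (6) its mean is zero. It inherits the stated density properties from $\mu$. Also $c\in\operatorname{supp}\tilde\mu$, and $\tilde\mu(J_0)=p\mu_0(\mathbb R)<\mu(J_0)$, so that $\tilde\mu\ne\mu$.

The blocks $X_m=Rm+\mathcal Z+J_0$ are separated by gaps of length $1$. For a measure $\nu$ carried by $\bigcup X_m$, define $\nu_m$ and $\pi\nu$ by

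$$\nu|_{X_m}=p_m\,\delta_{t_m}*\nu_m,\qquad\pi\nu=\sum_mp_m\nu_m.$$

Let $\mathcal R=\{V_{\tilde\mu}(a,b):a,b\text{ carried by }\mathcal Z\}$. For $\nu=V_{\tilde\mu}(a,b)\in\mathcal R$, direct computation gives

$$\nu_m=V_{\mu_{j(m)}}(a,b)+t_m\,b*\mu_{j(m)}. \tag{7}$$

Hence $\pi\nu=V_\mu(a,b)$ by (6), and

$$\nu_1+\nu_{-1}=2\nu_0. \tag{8}$$

*Step 2: an equivalent kernel.* The function $\underline k(y)=\min_{s\in X_0}k(y|s)$ is positive, integrable and uniformly continuous. By adding two tent functions, one on each side of $q_0$, to a small multiple of $\underline k$, we obtain a density $k^\circ$ with $\tau$-quantile $q_0$ and with $k^\circ/\underline k$ bounded. Fix $p$ so that $pk^\circ\le\underline k/2$. For $s\in X_m$, set

$$k_0(\cdot|s)=\begin{cases}k^\circ,&m=0,\\ \big(k(\cdot|s-t_m)-pk^\circ\big)/(1-p),&m=\pm1,\\ k(\cdot|s-t_m),&|m|\ge2,\end{cases}$$

and interpolate linearly in $s$ across the gaps. This defines a regular kernel $K_0$ whose $\tau$-quantile at $s_0\in X_0$ is $q_0$.

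Suppose that $\nu$ is carried by the blocks and satisfies (8). The $k^\circ$ terms in $K_0\nu$ then cancel, and the blocks $0,\pm1$ together contribute $K\nu_0$. Since $\sum_{|m|\le1}p_m\nu_m=\nu_0$, we obtain

$$K_0\nu=K\pi\nu. \tag{9}$$

In particular, $(\tilde\mu,K_0)$ satisfies (4).

*Step 3: $\pi$ is injective on the closure of $\mathcal R$.* Let $\mathcal H$ be the space of compactly supported continuous functions that annihilate $\mathcal R$. Let $\mathcal H^\perp$ be the space of measures that annihilate $\mathcal H$. By the Hahn–Banach theorem, each $\nu\in\mathcal H^\perp$ is the limit of a net in $\mathcal R$, when tested against compactly supported continuous functions. Thus $\nu$ is carried by the blocks. Because the blocks are compact and separated, each component of the net converges to $\nu_m$ against all continuous functions. So (8), and hence (9), holds on $\mathcal H^\perp$.

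For $\nu\in\mathcal H^\perp$, put $\rho=\mu_0*\mu_0$ and

$$\sigma=\frac{\nu_1-\nu_{-1}}{2R},\qquad\bar a=\nu_0*\mu_0-\sigma*(u\mu_0),\qquad\bar b=\sigma*\mu_0.$$

The measures $\bar a$ and $\bar b$ are carried by $\mathcal Z+J_0+J_0$, an interval of length $D+4\epsilon$. If $\nu=V_{\tilde\mu}(a,b)\in\mathcal R$, then (7) gives $\sigma=b*\mu_0$, $\bar a=a*\rho$ and $\bar b=b*\rho$. Therefore

$$\nu_m*\rho=V_{\mu_{j(m)}}(\bar a,\bar b)+t_m\,\bar b*\mu_{j(m)}\quad\text{for every }m. \tag{10}$$

Each side of (10) is a finite linear combination of components of $\nu$, convolved with fixed compactly supported measures. So (10) passes to the limit and holds on $\mathcal H^\perp$. Summing it with weights $p_m$ and using (6) yields

$$(\pi\nu)*\rho=V_\mu(\bar a,\bar b).$$

Now suppose that $\pi\nu=0$. Since $D+4\epsilon<\omega(\mu)$, the pair $(\bar a,\bar b)$ cannot be a Stein pair, so it is zero. Then (10) gives $\hat\nu_m\hat\rho=0$. Both factors are entire and $\hat\rho(0)>0$, so every $\nu_m$ is zero, and $\nu=0$.

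*Step 4: restoring completeness.* Apply Lemma 3 to $K_0$, with a sequence $h_n$ that is dense in $\mathcal H$ for the supremum norm, and with intervals $I_n$ not containing $q_0$. The resulting $\tilde K$ is regular. It satisfies (4) by (a), and $\tilde Q_\tau(s_0)=q_0$ by (c). By (b) and (9),

$$\tilde K\nu=0\quad\Longrightarrow\quad\nu\in\mathcal H^\perp\ \text{ and }\ K\pi\nu=0.$$

If $K$ is complete, Step 3 now shows that $\tilde K$ is complete.

Suppose only that $K$ is locally complete, and that $\tilde K(\delta_t*\nu)=0$ for $t$ in an open interval. After translating $\nu$, we may take this interval to contain $0$ and to lie in $(-1,1)$. All these translates are carried by the blocks, and no mass can cross a gap. Hence $\pi(\delta_t*\nu)=\delta_t*\pi\nu$, and $K(\delta_t*\pi\nu)=0$ on the interval. Thus $\pi\nu=0$, and $\nu=0$ by Step 3. ∎

**Proof of Theorem 2.** Let $(a,b)$ be a Stein pair. Then $b\ne0$ by Lemma 2, and $a\neq0$ because $\mu$ is nondegenerate. So $\psi=-\mathbf i\hat a/\hat b$ belongs to $\mathcal N$, and $\hat b$ vanishes on $\Lambda$. If $\operatorname{supp}b$ has convex hull $[c,d]$, then $d-c\ge\ell(\Lambda)$. By (F2), the convex hull of $\operatorname{supp}a$ is

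$$[c-\kappa_+(\psi),\ d+\kappa_-(\psi)]. \tag{11}$$

This proves the lower bound. It also shows that $\omega=\infty$ when no $\psi$ exists. The claim about tails follows from Lemma 2 and (F1).

Conversely, suppose that $\psi$ exists and $\ell(\Lambda)<\infty$. Take a complex measure $b_0\ne0$, on an interval of length less than $\ell(\Lambda)+\epsilon$, whose transform vanishes on $\Lambda$. Then $\psi\hat b_0$ is entire and belongs to $\mathcal N$. Choose $\chi$ by (F3), and put $b=b_0*\chi$. By the Paley–Wiener theorem, $\mathbf i\psi\hat b=\hat a$ for a compactly supported $a\in L^2$, whose support is located by (11).

Equation (5) holds near $0$. Since $\phi=\exp\int_0^\zeta\psi$ there, (F1) extends (5) to all of $\mathbb R$. The real part or the imaginary part of $(a,b)$ is therefore a Stein pair. It is carried by an interval whose length exceeds the stated value by at most $2\epsilon$. ∎

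**Lemma 4** *Let $\operatorname{supp}\mu$ have convex hull $[\alpha,\beta]$ of length $L\in(0,D]$, and let all complex zeros of $\phi$ be simple. Then every null function vanishes on $\mathcal X=[z_0+\alpha,z_1+\beta]$.*

**Proof.** Put $s_-=z_0+\alpha$ and $s_+=z_1+\beta$. Replace $h$ by $h1_{[s_-,s_+]}$, which does not affect (3). Write $(h\star\nu)(z)=\int h(z+u)\nu(du)$. By (3),

$$h\star\mu=l_0+r_0,\qquad h\star u\mu=l_1+r_1,$$

where the $l_j$ are bounded and supported in $[z_0-L,z_0]$, and the $r_j$ are bounded and supported in $[z_1,z_1+L]$. Since convolutions commute,

$$l_0\star u\mu-l_1\star\mu=r_1\star\mu-r_0\star u\mu.$$

The left-hand side is supported in $(-\infty,z_0-\alpha]$ and the right-hand side in $[z_1-\beta,\infty)$. As $D\ge L$, both vanish almost everywhere. Hence $-\mathbf i\hat l_0(\zeta)\phi'(-\zeta)=\hat l_1(\zeta)\phi(-\zeta)$, and likewise for the $r_j$. Because the zeros of $\phi$ are simple, the functions

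$$P_-(\zeta)=\frac{\hat l_0(\zeta)}{e^{\mathbf i\zeta s_-}\phi(-\zeta)},\qquad P_+(\zeta)=\frac{\hat r_0(\zeta)}{e^{\mathbf i\zeta s_+}\phi(-\zeta)}$$

are entire. Their denominators are transforms of laws whose supports have convex hulls $[z_0-L,z_0]$ and $[z_1,z_1+L]$. By (F2), each $P_\pm$ is zero or has nonpositive mean types, so it has exponential type zero. Thus $P_\pm(-\mathbf it)=\sum_nc_n^\pm t^n/n!$ with $|c_n^\pm|^{1/n}\to0$.

We have $\hat h=e^{\mathbf i\zeta s_-}P_-+e^{\mathbf i\zeta s_+}P_+$. So, for large real $v$,

$$\int\frac{h(s)}{v-s}\,ds=\int_0^\infty e^{-vt}\,\hat h(-\mathbf it)\,dt=\sum_{\pm}\sum_{n\ge0}\frac{c_n^\pm}{(v-s_\pm)^{n+1}}.$$

The last expression is analytic on $\mathbb C\setminus\{s_-,s_+\}$. The Cauchy transform of $h$ therefore has no jump across $(s_-,s_+)$, and $h=0$ there by Stieltjes inversion. Continuity covers the endpoints. ∎

**Proof of Theorem 3.** (i) The pair $(u\mu,-\mu)$ gives $\omega\le L$. For any Stein pair, (5) and the simplicity of the zeros make $\hat b/\phi$ entire. The inequality $\kappa_++\kappa_-\ge0$ in (F2) then shows that $\operatorname{supp}b$ has diameter at least $L$. So $\omega=L$, and the remaining claims follow from Theorem 1 and Lemma 4.

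(ii) Let $\phi(\lambda)=\phi'(\lambda)=0$. Multiply $\operatorname{Re}e^{\mathbf i\lambda(s-s_0)}$ by a continuous, compactly supported cutoff equal to $1$ on $\mathcal X$. The product is a null function equal to $1$ at $s_0$, so Theorem 1(iii) applies.

Finally, let $D=L$ and admit only complete kernels. One translate $(a,b)$ of $(u\mu,-\mu)$ is carried by $\mathcal Z$. Then (4) gives $\tilde KV_{\tilde\mu}(a,b)=0$, so $V_{\tilde\mu}(a,b)=0$ and $\tilde\mu=\mu$. Lemma 4 applies as before. The negative statements persist by the last sentence of Theorem 1. ∎

**Proof of Corollary 1.** We may normalize the scale. For the first four rows, $\phi'/\phi$ is rational, so $\omega=0$ by Theorem 2. We apply Theorem 1(i) and (iii) to these rows. Below, $g$ is smooth with compact support disjoint from $\mathcal Z$, and $\partial$ denotes differentiation.

*Normal.* If $h$ is null, $h\star\mu$ is analytic and vanishes on $\mathcal Z$. It therefore vanishes everywhere, and $h=0$.

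*Double exponential.* A null function satisfies $h=(1-\partial^2)(h\star\mu)=0$ on $\mathcal Z$. Conversely, $h=(1-\partial^2)^2g$ has $h\star\mu=(1-\partial^2)g$ and $h\star u\mu=2g'$. It is thus null, and it can be made nonzero at any point outside $\mathcal Z$.

*Gamma with shape $c$.* Let $G_c=(1-\partial)^{-c}$ be the operator $h\mapsto h\star\gamma_c$, where $\gamma_c(v)=v^{c-1}e^{-v}/\Gamma(c)$ for $v>0$. Shift the covariate so that $\mathcal X=[z_0,\infty)$. Then (3) reads $G_ch=G_{c+1}h=0$ on $\mathcal Z$, and $h=(1-\partial)^{c+1}g$ is a solution.

If $c$ is an integer, every null function satisfies $h=(1-\partial)^cG_ch=0$ on $\mathcal Z$, while the solutions just given can be made nonzero at any other point.

Otherwise, interpret $(1-\partial)^{c+1}g$ as $G_{n-c-1}(1-\partial)^ng$ for an integer $n>c+1$. Take a nonzero $g\ge0$ supported to the right of both $z_1$ and $s_0$. Integration by parts gives

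$$h(s_0)=\frac1{\Gamma(-c-1)}\int_0^\infty g(s_0+v)\,v^{-c-2}e^{-v}\,dv\ne0.$$

This $h$ vanishes to the right of $\operatorname{supp}g$, and it may be cut off to the left of $z_0$.

*Beta, including uniform.* Up to an exponential factor, $\phi$ is Kummer's function evaluated at $\mathbf iL\zeta$. That function solves a second-order linear differential equation whose only finite singular point is $0$, where the function equals $1$. Its zeros are therefore simple, and Theorem 3(i) applies.

*Triangular.* Here $\phi=\phi_U^2$, where $U$ is uniform with range $L/2$. By (5), $(a,b)$ is a Stein pair for $U$ if and only if $(2a,b)$ is one for $\mu$. So $\omega=L/2$. All zeros of $\phi$ are double, and Theorem 3(ii) applies.

*Student and logistic.* The Student law does not have exponential tails. For the logistic law, $\phi(\zeta)=\pi\zeta/\sinh\pi\zeta$, so the $\hat b$ of a Stein pair would vanish at $\mathbf i,2\mathbf i,3\mathbf i,\dots$. These points violate the Blaschke condition, whereas $\hat b$ times a suitable exponential is bounded in the upper half-plane. Hence $\omega=\infty$ in both cases. ∎

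### A.2 Consistency

**Proof of Theorem 4.** Give $\Theta$ the product of the weak and locally uniform topologies. It is compact and metrizable, by the Arzelà–Ascoli theorem and because every $\tilde\mu$ is carried by $[-\bar L,\bar L]$. The functions $M_j$ are uniformly bounded and uniformly Lipschitz in $z$. For each $q$, they are continuous in $\theta$, uniformly over $z\in\mathcal Z$.

Replacing $z_{in}$ by $z_i$ changes $S_n$, uniformly in $\theta$, by at most a constant times

$$n^{-1}\sum_i\Big[|z_{in}-z_i|+\min\{2,|z_{in}-z_i|\}\,|x_i-z_i|\Big].$$

This is $o_p(1)$, by Assumption 4 and the integrability of $x-z$. After the replacement, the criteria are equicontinuous in $\theta$. They converge pointwise in probability, by the law of large numbers and dominated convergence. Hence $S_n$ converges uniformly in probability to the continuous function

$$S(\theta)=\sum_{j=0}^1\int_{\mathbb R}\int_{-1}^1\Big|E\,e^{\mathbf i\zeta z}\big[M_j(\theta_0;z,q)-M_j(\theta;z,q)\big]\Big|\,e^{-|q|}\,d\zeta\,dq,$$

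where $\theta_0=(\mu,F)$.

Suppose that $S(\theta)=0$. The expectation is continuous in $q$ and entire in $\zeta$, so it vanishes identically. Thus $M_j(\theta;\cdot,q)=M_j(\theta_0;\cdot,q)$ on $\mathcal Z$, for $j=0,1$ and all $q$.

We now use the Stein pair of the candidate, $(a,b)=(u\tilde\mu,-\tilde\mu)$. Since $\bar L<D$, its translates by $t$ are carried by $\mathcal Z$ for $t$ in an open interval. For these $t$ and all $q$,

$$\int F(q|s)\,(\delta_t*V_\mu(a,b))(ds)=\int\tilde F(q|s)\,(\delta_t*V_{\tilde\mu}(a,b))(ds)=0.$$

Local completeness of the true kernel gives $V_\mu(a,b)=0$, so $\tilde\mu=\mu$ by Lemma 2. Each $F(q|\cdot)-\tilde F(q|\cdot)$ is then a null function, and Lemma 4 gives $\tilde F=F$ on $\mathbb R\times\mathcal X$.

By compactness and uniform convergence, the minimizer lies in any given neighborhood of $\{S=0\}$ with probability tending to one. Hence, in probability, $\mu_n\to\mu$ weakly and $F_n\to F$ uniformly on compact subsets of $\mathbb R\times\mathcal X$.

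Finally, fix $\delta>0$. Since $F$ is continuous and strictly increasing in $q$, the quantile $Q_\tau(s)$ is continuous on the compact set $\mathcal X\times[\epsilon,1-\epsilon]$, and $|F(Q_\tau(s)\pm\delta|s)-\tau|$ is bounded away from zero there. With probability tending to one, therefore,

$$F_n(Q_\tau(s)-\delta|s)<\tau<F_n(Q_\tau(s)+\delta|s)$$

throughout that set. Monotonicity of $F_n$ then gives $|Q_{\tau,n}(s)-Q_\tau(s)|\le\delta$. ∎
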